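# Self-regularization of the rectangular Loewner pencil and its consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the raw Loewner model $\mathbb W(\mathbb L_s-s\mathbb L)^+\mathbb V$ when it is built, without truncation, from noisy samples of a scalar transfer function. The samples lie on a segment, are split alternately with one extra left point, and carry independent complex errors of level $\epsilon$ with bounded densities. We show that, with high probability, the noise bounds the smallest singular value of the pencil from below in the whole plane. Two consequences follow for transfer functions that are meromorphic, or continue meromorphically apart from finitely many branch points. They hold as $\epsilon\to0$ with, for example, $N$ equispaced samples and $\log(1/\epsilon)\ll N\le\epsilon^{-o(1)}$. First, the raw model converges locally uniformly in Stahl's extremal domain, away from the true poles. Its error is at most $\epsilon^{\omega(s)-o(1)}$, where $\omega$ is the harmonic measure of the segment, and this exponent is exact when there is a branch cut. Second, the least-squares residual of the model estimates this error, produces no spurious poles in that domain, and locates a pole of order $m$ to within $\epsilon^{\omega/m-o(1)}$. The model uses no knowledge of the order, the singularities or the noise level.

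**Keywords:** Loewner matrix, noisy data, Moore–Penrose inverse, spurious poles, harmonic measure, sensitivity analysis.

## 1 Introduction

Many physical systems are known only through measurements of their transfer function. The measurements are inexact and cover a limited band. Often the system has no finite order: delays produce infinitely many poles, and diffusion in an unbounded medium produces branch cuts. A data-driven model should reproduce the transfer function outside the band and indicate which poles can be trusted.

The Loewner framework [14] arranges the measurements in a quadruple $(\mathbb W,\mathbb L,\mathbb L_s,\mathbb V)$. Zhang, Gosea and Antoulas [21] (see also [1]) factor the pencil and deduce that, given enough exact samples of a rational function, the *raw model*
$$\mathbb W(\mathbb L_s-s\mathbb L)^+\mathbb V \tag{1}$$
reproduces it, even if the pencil is singular or rectangular. They then compute first-order sensitivities of the poles, and leave redundant data and multiple poles open. Pseudospectra of the pencil are studied in [9], and the effect of small noise on square interpolants in [8]. For noisy redundant data the argument for (1) breaks down, and the usual remedy is to choose an order and project.

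Irrational functions present a second obstacle. By theorems of Stahl [18] and of Gonchar and Rakhmanov [10], Padé-type interpolants of a function with branch points converge outside an extremal system of cuts. In general they converge only in capacity, because of spurious poles. The closest rate result is due to Baratchart, Stahl and Yattselev [3, Theorem 2.1]. For finitely valued functions, asymptotically best rational approximants with error $\epsilon$ on the approximation set have error $\epsilon^{\omega+o(1)}$ off that set, again in capacity. Here $\omega$ is the harmonic measure of the set in the extremal domain. Reducing the degree by an SVD [11] does not in general restore pointwise convergence [13]. The accuracy of rational continuation from inexact data is explored in [7, 19].

We prove that formula (1), applied unchanged to noisy data, overcomes both obstacles. Take scalar samples on a segment, split them alternately with one extra left point, and let the errors be independent complex random variables of level $\epsilon\to0$. Under the assumptions on the function, the sampling and the noise in Section 4.1, with probability tending to one,
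$$|H_{\rm raw}(s)-H(s)|\le \epsilon^{\omega(s)-o(1)}$$
locally uniformly in the extremal domain, with no exceptional set other than the singularities of $H$. This is the exponent that the two-constants theorem gives when the domain is known in advance. If there is a cut, the exponent is attained on every disc off the segment. The least-squares residual of the model recovers $\omega$ and detects the poles, whatever their multiplicity. The raw model of noisy data is in general not holomorphic, so it provides values and poles rather than a state-space realization.

The main tool is a maximum principle that passes through the cuts (Lemma 4.1). Viewing the cuts as the seam of a two-sheeted surface is an idea of Nuttall [16]. The probabilistic step adapts Wegner's averaging argument [20]. Rectangular cores and truncated pseudoinverses are used for stability in low-rank approximation [15], and Lemma 2.2 is close in spirit to the oracle inequalities for adaptive filters in [12].

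Section 2 gives a perturbation bound valid at every noise level. Section 3 shows that noise regularizes the rectangular pencil. Section 4 contains the results on convergence, exactness and poles. Examples follow in Section 5 and conclusions in Section 6.

## 2 The raw Loewner model and its properties

Let $E\subset\mathbb C$ be a closed segment of length $\ell>0$, and let $H$ be holomorphic in a domain $\Omega\supset E$ of the Riemann sphere $\widehat{\mathbb C}$. Choose $N=q+k$ distinct points of $E$: left points $\mu_1,\dots,\mu_q$ and right points $\lambda_1,\dots,\lambda_k$. Put $v_i=H(\mu_i)$ and $w_j=H(\lambda_j)$. Let $\mathbb V$ be the column $(v_i)$ and $\mathbb W$ the row $(w_j)$, and set
$$\mathbb L_{ij}=\frac{v_i-w_j}{\mu_i-\lambda_j},\qquad (\mathbb L_s)_{ij}=\frac{\mu_iv_i-\lambda_jw_j}{\mu_i-\lambda_j},\qquad \mathbb P(s)=\mathbb L_s-s\mathbb L,\qquad \mathbb B(s)=[\mathbb P(s),\mathbb V].$$
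A tilde marks the same quantities formed from measured values. Norms are Euclidean or spectral.

Let $A^+_\tau$ be the Moore–Penrose inverse of $A$ after its singular values smaller than $\tau$ are set to zero. Define
$$H_{\rm raw}(s)=\widetilde{\mathbb W}\,\widetilde{\mathbb P}(s)^+\widetilde{\mathbb V},\qquad H_\tau(s)=\widetilde{\mathbb W}\,\widetilde{\mathbb P}(s)^+_\tau\widetilde{\mathbb V},\qquad R(s)=\min_x\|\widetilde{\mathbb P}(s)x-\widetilde{\mathbb V}\|.$$
We call $R$ the *residual*.

**Lemma 2.1.** *Let $s\in\Omega\cap\mathbb C$. For $\xi=(x,x_0)\in\mathbb C^{k+1}$ put*
$$u(z)=x_0+\sum_j x_j\frac{z-s}{z-\lambda_j},\qquad n(z)=\sum_j x_jw_j\frac{\lambda_j-s}{z-\lambda_j},\qquad g=uH-n. \tag{2}$$
*Then $g$ is holomorphic in $\Omega$, $g(\mu_i)=(\mathbb B(s)\xi)_i$, and $g(s)=\mathbb Wx+H(s)x_0$. If $(\lambda_j,w_j,x_j,x_0)$ is replaced by $(\mu_i,v_i,y_i,0)$, then $g$ is holomorphic in $\Omega$, $g(\lambda_j)=(y^T\mathbb P(s))_j$, and $g(s)=y^T\mathbb V$.*

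*Proof.* We have
$$g(z)=x_0H(z)+\sum_jx_j\frac{(z-s)H(z)-(\lambda_j-s)w_j}{z-\lambda_j}.$$
The $j$th quotient has a removable singularity at $\lambda_j$. It equals $\mathbb P(s)_{ij}$ at $\mu_i$ and $w_j$ at $s$. The second statement is symmetric. ∎

The following quantities, formed from exact data, measure how large these functions can be at $s$ when they are small at the samples:
$$\Theta_L=\sup\{|\mathbb Wx+H(s)x_0|:\ \|\xi\|\le1,\ \|\mathbb B(s)\xi\|\le\tau\},$$
$$\Theta_R=\sup\{|y^T\mathbb V|:\ \|y\|\le1,\ \|y^T\mathbb P(s)\|\le\tau\}.$$

**Lemma 2.2.** *Let $s\in\Omega\cap\mathbb C$ and $\tau>0$. Suppose that $\|\widetilde{\mathbb B}(s)-\mathbb B(s)\|\le\beta$ and $\|\widetilde{\mathbb W}-\mathbb W\|\le\beta$, and put $\kappa=1+\beta/\tau$. Then*
$$R(s)\le\kappa(\Theta_R+\tau),\qquad |H_\tau(s)-H(s)|\le\sqrt2\,\kappa^2\,\frac{(\Theta_L+\tau)(\Theta_R+\tau)}{\tau}. \tag{3}$$

*Proof.* We omit the argument $s$. Put $\mathcal N(\xi)=(\|\mathbb B\xi\|^2+\tau^2\|\xi\|^2)^{1/2}$, and define $\widetilde{\mathcal N}$ likewise. These norms differ by at most $\beta\|\xi\|$, so each is at most $\kappa$ times the other.

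Let $x_*$ minimize $J(x)=\|\mathbb Px-\mathbb V\|^2+\tau^2\|x\|^2$, with minimum $J_*$, and put $r=\mathbb V-\mathbb Px_*$. Then $\mathbb P^*r=\tau^2x_*$ and $J_*=r^*\mathbb V$. If $J_*>0$, the vector $y=\bar r/\sqrt{J_*}$ satisfies $\|y\|\le1$, $\|y^T\mathbb P\|\le\tau$ and $y^T\mathbb V=\sqrt{J_*}$. Hence $\sqrt{J_*}\le\Theta_R$. With $\xi_*=(x_*,-1)$ and $T=\Theta_R+\tau$, we get $R\le\widetilde{\mathcal N}(\xi_*)\le\kappa T$.

Let $\hat x=\widetilde{\mathbb P}_\tau^+\widetilde{\mathbb V}$ and $\hat\xi=(\hat x,-1)$. Expand $\widetilde{\mathbb V}$ in a full basis of left singular vectors of $\widetilde{\mathbb P}$. A coefficient $c$ with singular value $a\ge0$ contributes $|c|^2\min(1,\tau^2/a^2)$ to $\widetilde J(\hat x)$, and $|c|^2\tau^2/(a^2+\tau^2)$ to $\min\widetilde J$. Thus $\widetilde J(\hat x)\le2\min\widetilde J$, which gives
$$\widetilde{\mathcal N}(\hat\xi)\le\sqrt2\,\kappa T,\qquad \mathcal N(\hat\xi)\le\sqrt2\,\kappa^2T.$$
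The vector $\tau\hat\xi/\mathcal N(\hat\xi)$ is feasible for $\Theta_L$, so $|\mathbb W\hat x-H(s)|\le\Theta_L\mathcal N(\hat\xi)/\tau$. Also $|(\widetilde{\mathbb W}-\mathbb W)\hat x|\le\beta\widetilde{\mathcal N}(\hat\xi)/\tau\le\sqrt2\kappa^2T$. Adding these estimates proves (3). ∎

**Remark 2.3.** Let $H(s)=\sum_{i=1}^d\gamma_i/(s-\pi_i)$ with $d\le\min(q,k)$. Let $\mathbf p_i,\mathbf q_i$ be the left and right eigenvectors obtained from the Cauchy factorization in [21], and put $y=\sum\mathbf p_i/(s-\pi_i)$ and $x=\sum\mathbf q_i/(s-\pi_i)$. That factorization gives $\mathbb Px=\mathbb V$, $y^T\mathbb P=\mathbb W$ and $y^T\mathbb V=H(s)$. Hence $\Theta_L\le\tau\|y\|$ and $\Theta_R\le\tau\|x\|$, and the choice $\tau=\beta$ yields
$$|H_\tau(s)-H(s)|\le6\beta\,(1+\|x\|)(1+\|y\|).$$
The vectors that determine the first-order sensitivity $\rho$ of [21] therefore control the error at every noise level.

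## 3 Random noise and its impact on the rectangular pencil

The next result concerns only the measured values. No underlying function is needed.

**Theorem 3.1.** *Let $k\ge1$ and $N=2k+1$. Let the points lie on a segment of length $\ell$ in the order $\mu_1,\lambda_1,\mu_2,\dots,\lambda_k,\mu_{k+1}$, with mutual distances at least $\Delta$. Suppose that the measured values are independent complex random variables with densities at most $1/(\pi\epsilon^2)$. For $0<\delta<1$ put $\Gamma=\sqrt2N/(\epsilon\sqrt\delta)$. Then, with probability at least $1-\delta$,*
$$\big\|[\widetilde{\mathbb L},\widetilde{\mathbb V}]^{-1}\big\|\le\Gamma(\sqrt N+\ell),\qquad \inf_{s\in\mathbb C}\sigma_{\min}\big(\widetilde{\mathbb P}(s)\big)\ge\frac{\Delta}{2\ell\sqrt N\,\Gamma}. \tag{4}$$

*Proof.* Put $\Lambda(z)=\prod(z-\lambda_j)$, $M(z)=\prod(z-\mu_i)$ and $Z=\Lambda M$. For a sample point $z$, let $f_z$ be its measured value and let $a_z=(1,z,\dots,z^k)^T/\sqrt{Z'(z)}$, with any choice of square root. Define
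$$\mathcal H=\sum_zf_za_za_z^T,\qquad D=\det\mathcal H,\qquad G_{zz'}=a_z^T\mathcal H^{-1}a_{z'}.$$

*Step 1: a bound for $G$.* By the Cauchy–Binet formula, $D$ is affine in each $f_z$, and every product of $k+1$ distinct variables has a nonzero coefficient. So $D$ and all $\partial_zD=\partial D/\partial f_z$ are nonzero almost surely. Since $G$ is symmetric, the determinant formula for updates of rank one and two gives
$$G_{zz}=\frac{\partial_zD}{D},\qquad G_{zz}G_{z'z'}-G_{zz'}^2=\frac{\partial_z\partial_{z'}D}{\partial_{z'}D}\cdot\frac{\partial_{z'}D}{D}\quad(z\ne z').$$
If $F$ is affine in $f_z$, then $\partial_zF/F$ is either zero or $1/(f_z-c)$, where $c$ depends only on the other variables. Conditioning on those variables shows that $|\partial_zF/F|>N/(\epsilon\sqrt\delta)$ has probability at most $\delta/N^2$. There are $N^2$ such quotients above. Hence, with probability at least $1-\delta$, all $|G_{zz'}|\le\Gamma$.

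*Step 2: interlacing.* Put $m_i=|\Lambda(\mu_i)/M'(\mu_i)|$ and $l_j=|M(\lambda_j)/\Lambda'(\lambda_j)|$. These numbers are invariant under rigid motions, so we may compute them on $[-\ell/2,\ell/2]$. By interlacing, the residues of $\Lambda/M$ are then $m_i$, and those of $M/\Lambda$ are $-l_j$. Expanding both functions at infinity gives
$$\sum_i m_i=1,\qquad \sum_jl_j=\sum_im_i\mu_i^2-\Big(\sum_im_i\mu_i\Big)^2\le\frac{\ell^2}4.$$

*Step 3: inversion.* Let $b=\widetilde{\mathbb L}\alpha+\widetilde{\mathbb V}\alpha_0$, and write
$$\alpha_0+\sum_j\frac{\alpha_j}{z-\lambda_j}=\frac{Q}{\Lambda},\qquad \sum_j\frac{\alpha_j\tilde w_j}{z-\lambda_j}=\frac{P}{\Lambda},\qquad \deg Q\le k,\quad \deg P\le k-1.$$
Then $f_zQ(z)-P(z)$ equals $b_i\Lambda(\mu_i)$ at $\mu_i$ and zero at $\lambda_j$. Multiply by $z^p/Z'(z)$, for $0\le p\le k$, and sum over the samples. The terms in $P$ cancel because $\deg(z^pP)\le N-2$. Thus $\mathcal H$ maps the coefficient vector of $Q$ to $\sum_ib_i\Lambda(\mu_i)a_{\mu_i}/\sqrt{Z'(\mu_i)}$. At each sample point, therefore,
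$$\frac{|Q(z)|}{|Z'(z)|^{1/2}}\le\Gamma\sum_i|b_i|\sqrt{m_i}\le\Gamma\|b\|.$$
Since $\alpha_j=Q(\lambda_j)/\Lambda'(\lambda_j)$ and $\alpha_0=\sum_iQ(\mu_i)/M'(\mu_i)$, Step 2 yields
$$\|\alpha\|\le\tfrac12\ell\,\Gamma\|b\|,\qquad |\alpha_0|\le\sqrt N\,\Gamma\|b\|.$$
This proves the first bound in (4).

*Step 4: the pencil.* Comparing entries shows that
$$\widetilde{\mathbb B}(s)\xi=\widetilde{\mathbb L}\alpha+\widetilde{\mathbb V}\alpha_0,\qquad\text{where }\alpha_j=(\lambda_j-s)x_j,\quad \alpha_0=x_0+\sum_jx_j. \tag{5}$$
Take $x_0=0$, so that $b=\widetilde{\mathbb P}(s)x$. The right points are $2\Delta$ apart, so all except one nearest to $s$ have distance at least $\Delta$ from $s$. Let $x'$ be $x$ without that coordinate. Then $\|x'\|\le\|\alpha\|/\Delta$, and the omitted coordinate has modulus at most $|\alpha_0|+\sqrt k\|x'\|$. Hence
$$\|x\|\le|\alpha_0|+(1+\sqrt k)\frac{\|\alpha\|}{\Delta}\le\frac{2\ell\sqrt N\,\Gamma}{\Delta}\,\|b\|. \qquad ∎$$

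On this event the pencil has no finite eigenvalues, and $H_{\rm raw}$ and $R$ are continuous on $\mathbb C$. Both have explicit forms.

**Lemma 3.2.** *Let $q=k+1$ and let $[\widetilde{\mathbb L},\widetilde{\mathbb V}]$ be invertible. Denote the $i$th column of its inverse by $(\alpha^{(i)},\alpha_0^{(i)})$, and put*
$$u_i(z)=\alpha_0^{(i)}+\sum_j\frac{\alpha_j^{(i)}}{z-\lambda_j},\qquad \tilde n_i(z)=\sum_j\frac{\alpha_j^{(i)}\tilde w_j}{z-\lambda_j}.$$
*Then, for $s\in\mathbb C\setminus E$,*
$$R(s)^{-2}=\sum_i|u_i(s)|^2,\qquad H_{\rm raw}(s)=R(s)^2\sum_i\tilde n_i(s)\overline{u_i(s)}. \tag{6}$$

*Proof.* By (5), the map $\xi\mapsto b=\widetilde{\mathbb B}(s)\xi$ is bijective, with $x_0=\sum b_iu_i(s)$ and $\widetilde{\mathbb W}x=-\sum b_i\tilde n_i(s)$. The unique minimizer of $\|b\|$ subject to $x_0=-1$ is $b_i=-\overline{u_i(s)}/\sum_l|u_l(s)|^2$. ∎

**Remark 3.3.** The fraction $\tilde n_i/u_i$ satisfies the linearized interpolation conditions at all samples except $\mu_i$. So (6) is a convex combination of the leave-one-out interpolants, and each weight vanishes at the poles of its interpolant. This is an instance of a known property of least squares [5]. For the related device of switching between two consecutive interpolants, see [4].

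## 4 Sensitivity of the raw model and of its poles

### 4.1 Assumptions on the transfer function and on the data

Write $K=\widehat{\mathbb C}\setminus\Omega$. Let $\omega$ be the harmonic measure of $E$ in $\Omega\setminus E$, extended by $1$ on $E$. It is continuous and positive on $\Omega$. If $K$ is polar, that is, of zero capacity, then $\omega\equiv1$.

**Assumption (S).** There is a compact polar set $\Sigma\subset K$ with the following property. Each point of $K\setminus\Sigma$ has a connected neighborhood $U$, disjoint from $E\cup\Sigma$, in which $K$ is an analytic arc dividing $U$ into two parts $U^\pm$, and:

1. the restrictions of $H$ to $U^\pm$ extend to holomorphic functions $H^\pm$ on $U$ whose difference has no zeros;
2. the function $\hat\omega$ equal to $\pm\omega$ on $U^\pm$ and to $0$ on the arc is harmonic in $U$.

We set $\omega=0$ on $K\setminus\Sigma$. Every function that is meromorphic in $\mathbb C$ and has no pole on $E$ satisfies (S) with $K=\Sigma$.

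For functions with branch points we use Stahl's theorem in the form [2, Theorem S]. Let $f$ be holomorphic near $|z|\ge1$ and vanish at infinity. Suppose it continues meromorphically along every path in the unit disc that avoids a finite nonempty set of branch points. Consider the compact subsets of the disc with connected complement outside which $f$ is meromorphic and single-valued. Among those of minimal condenser capacity there is a smallest one. It consists of finitely many analytic arcs and their endpoints, and the equilibrium potential has equal normal derivatives on the two sides of each arc. By minimality, the jump of $f$ vanishes on no subarc.

Now let $H$ be holomorphic near $E$ and continue in this way in $\widehat{\mathbb C}\setminus E$. Transplant it to the disc by the Joukowski map and apply the theorem to its negative Laurent part, which has the same jumps and poles. Let $K$ consist of the resulting cuts and the poles of $H$. Its complement is what we call the *extremal domain*. Equality of the normal derivatives gives condition 2 by reflection. The endpoints, the branch points on $K$, the poles, and the points of the arcs where condition 1 fails form a countable compact set $\Sigma$. Hence (S) holds.

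We consider a sequence of experiments with $H$ and $E$ fixed and $\epsilon\to0$. Put $t=\log(1/\epsilon)$.

**Assumption (A).** Every point of $E$ is within $h$ of a left point and within $h$ of a right point. The samples are at least $\Delta$ apart. Moreover, $ht\to0$ and $\log(1/\Delta)=o(t)$.

This implies $N\to\infty$ and $N=e^{o(t)}$. For equispaced alternating points, (A) says that $N/t\to\infty$ and $\log N=o(t)$.

**Assumption (B).** The measurement errors are independent complex random variables with densities at most $1/(\pi\epsilon^2)$ and second moments at most $C_0\epsilon^2$, where $C_0$ is fixed.

Complex Gaussian noise of variance $\epsilon^2$ is an example. A bias of order $\epsilon$ is allowed.

### 4.2 A maximum principle across the cuts

Call a sequence of pairs $(u,n)$, one for each experiment, *admissible* if:

- $u$ and $n$ are holomorphic in $\widehat{\mathbb C}\setminus E$, and $|u|+|n|\le e^{o(t)}$ locally uniformly there;
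- $g=uH-n$ extends holomorphically across $E$;
- $|g|\le\epsilon^{1-o(1)}$ at all left points, or at all right points.

We use the two-constants theorem and the extended maximum principle [17, Theorems 4.3.7 and 3.6.9]. The latter allows a polar subset of a nonpolar boundary to be ignored for subharmonic functions that are bounded above.

For a sequence of functions $\chi$, let $\chi^*(z)$ be the upper limit of $\chi(z')$ as $\epsilon\to0$ and $z'\to z$ jointly. If the functions are subharmonic or plurisubharmonic and locally uniformly bounded above, then so is $\chi^*$, with $-\infty$ allowed. Indeed, $\chi^*$ is the decreasing limit of the regularized suprema of the tails of the sequence.

**Lemma 4.1.** *Assume (S) and (A), and let $(u,n)$ be admissible. For every compact $F\subset\widehat{\mathbb C}\setminus\Sigma$,*
$$|g|\le\epsilon^{(1+\omega)/2-o(1)}\quad\text{uniformly on }F\setminus K. \tag{7}$$
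*If $F$ is also disjoint from $E$, then*
$$|u|\le\epsilon^{(1-\omega)/2-o(1)}\quad\text{uniformly on }F. \tag{8}$$

*Proof. Step 1: from the samples to $E$.* Fix $r>0$ such that $E_r=\{z:\operatorname{dist}(z,E)\le r\}\subset\Omega$. The maximum principle gives $|g|\le e^{o(t)}$ on $E_r$.

Fix $\delta>0$ and let $p=\lceil\delta t\rceil$, so that $hp\to0$. For $z_0\in E$, choose samples $z_1,\dots,z_p$ at which $g$ is small, with $\big||z_j-z_0|-4hj\big|\le h$. Their Lagrange basis polynomials are bounded at $z_0$ by
$$\prod_{i\ne j}\frac{5hi}{2h|i-j|}=\Big(\frac52\Big)^{p-1}\binom pj.$$
Hermite's remainder formula on the circle $|z-z_0|=r$ now gives, for small $\epsilon$,
$$|g(z_0)|\le5^p\epsilon^{1-o(1)}+(10hp/r)^pe^{o(t)}.$$
The second term is eventually smaller than $\epsilon^2$. Since $\delta$ is arbitrary, $\max_E|g|\le\epsilon^{1-o(1)}$. By the two-constants theorem,
$$t^{-1}\log|g|\le-\omega_0+o(1)\quad\text{on }E_r, \tag{9}$$
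where $\omega_0$ is the harmonic measure of $E$ in the interior of $E_r\setminus E$. It extends continuously by $1$ to $E$.

*Step 2: crossing a cut.* On $\Omega\setminus E$ define the subharmonic functions
$$\phi=\max\Big\{\frac{\log|g|}t+\frac\omega2,\ \ \frac{\log|u|}t-\frac\omega2,\ \ -\frac12\Big\}.$$
Taking limits from within $\Omega$ defines $\phi^*$ on the domain $Y=\widehat{\mathbb C}\setminus(E\cup\Sigma)$. On $\Omega\setminus E$ it is subharmonic and at most $1/2$. We show that the same holds near the cuts.

Take $U$ as in (S), shrunk so that its closure misses $E$, the functions $H^\pm$ are bounded, and $c^{-1}\le|H^+-H^-|\le c$ for some $c\ge1$. Put $g^\pm=uH^\pm-n$ and
$$\chi=\max\Big\{\frac{\log|g^+|}t+\frac{\hat\omega}2,\ \ \frac{\log|g^-|}t-\frac{\hat\omega}2,\ \ -\frac12\Big\}.$$
This function is continuous and subharmonic on all of $U$, and $\chi\le1/2+o(1)$.

On $U^+$ we have $g=g^+$, $\hat\omega=\omega\ge0$ and $g^+-g^-=(H^+-H^-)u$. Hence
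$$|g^-|\le|g|+c|u|,\qquad |u|\le c\,(|g|+|g^-|).$$
Multiply by $e^{-t\omega/2}$, and use $e^{-t\omega/2}|g|\le e^{t\omega/2}|g|$. This gives $|\chi-\phi|\le t^{-1}\log(2c)$ on $U^+$, and the same holds on $U^-$ by symmetry. Since $\chi$ is continuous and $U\setminus K$ is dense in $U$, we obtain $\phi^*=\chi^*$ on $U$.

*Step 3: conclusion.* Thus $\phi^*$ is subharmonic on $Y$ and at most $1/2$. Near $E$, admissibility and (9) give
$$\phi^*\le\max\{-\omega_0+\omega/2,\ -\omega/2\},$$
and the right side tends to $-1/2$ at $E$. The rest of $\partial Y$ is polar, so $\phi^*\le-1/2$ on $Y$.

By compactness, $\phi\le-1/2+o(1)$ uniformly on $F\setminus K$ for every compact $F\subset Y$. This proves (7) and (8) there, and (8) extends to the arcs by continuity. Finally, for any $\delta>0$, (9) gives $|g|\le\epsilon^{1-\delta-o(1)}$ in a neighborhood of $E$. This proves (7) when $F$ meets $E$. ∎

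### 4.3 Deriving error bounds

We first treat arbitrary errors, for which a tolerance has to be supplied.

**Theorem 4.2.** *Assume (S) and (A). Suppose that all measurement errors have modulus at most $\epsilon^{1-o(1)}$ and that $\log\tau/\log\epsilon\to1$. Then, for every compact $F\subset\mathbb C\setminus\Sigma$, uniformly on $F\setminus K$,*
$$|H_\tau(s)-H(s)|\le\epsilon^{\omega(s)-o(1)},\qquad R(s)\le\epsilon^{(1+\omega(s))/2-o(1)}. \tag{10}$$

*Proof.* For bounded $s$, every entry of $\widetilde{\mathbb B}(s)-\mathbb B(s)$ is at most $O(1/\Delta)$ times the largest error. In Lemma 2.2 we may therefore take $\beta=\epsilon^{1-o(1)}$, so that $\kappa=e^{o(t)}$.

In each experiment choose any $s\in F\setminus K$ and any vector feasible for $\Theta_L$ or $\Theta_R$. The corresponding functions $u,n$ of Lemma 2.1 are $O(\sqrt N)$ locally uniformly off $E$, and they form an admissible sequence. Evaluating (7) at $s$ gives
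$$\Theta_L,\Theta_R\le\epsilon^{(1+\omega(s))/2-o(1)}.$$
The bound is uniform because the choices were arbitrary. Substitution in (3) proves (10). ∎

With random errors and one extra row, no tolerance is needed. This is the main result.

**Theorem 4.3.** *Assume (S), (A) and (B), and let $N=2k+1$ points alternate as in Theorem 3.1. There are events of probability at least $1-(C_0+1)/N$ on which the following statements hold, with $o(1)$ terms independent of the realization of the noise.*

1. *Uniformly on compact subsets of $\Omega\cap\mathbb C$,*
$$|H_{\rm raw}(s)-H(s)|\le\epsilon^{\omega(s)-o(1)}.$$
2. *Uniformly on compact subsets of $\mathbb C\setminus(E\cup\Sigma)$,*
$$R(s)=\epsilon^{(1+\omega(s))/2+o(1)}.$$
3. *If $K\ne\Sigma$, then for every closed disc $D\subset(\Omega\setminus E)\cap\mathbb C$ of positive radius,*
$$\max_D|H_{\rm raw}-H|=\epsilon^{\min_D\omega+o(1)}.$$

*Proof of 1 and 2.* Take the event on which (4) holds with $\delta=1/N$ and all errors are at most $N\epsilon$. Theorem 3.1 and Markov's inequality give the stated probability. The arguments below apply to every sequence of realizations in these events, which gives the claimed uniformity.

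Let $\tau$ be the lower bound for $\sigma_{\min}$ in (4). Then $\tau=\epsilon^{1+o(1)}$, and $H_\tau=H_{\rm raw}$ on all of $\mathbb C$. Theorem 4.2 gives part 1 and the upper bound in part 2. The latter extends to the arcs by continuity.

Let $n_i$ be the function $\tilde n_i$ of Lemma 3.2 with the same coefficients $\alpha^{(i)}$ and with $w_j$ in place of $\tilde w_j$. The values of $u_iH-n_i$ at the left points form a column of $[\mathbb L,\mathbb V][\widetilde{\mathbb L},\widetilde{\mathbb V}]^{-1}$. By (4), this matrix has norm at most $e^{o(t)}$, and so does the coefficient vector of $\epsilon u_i$. Hence $(\epsilon u_i,\epsilon n_i)$ is admissible, however $i$ is chosen in each experiment.

Also $|\tilde n_i-n_i|\le e^{o(t)}$ locally uniformly off $E$. Put $g_i=u_iH-\tilde n_i$. For compact $F$ disjoint from $E\cup\Sigma$, Lemma 4.1 gives, uniformly in $i$,
$$|u_i|\le\epsilon^{-(1+\omega)/2-o(1)}\ \text{ on }F,\qquad |g_i|\le\epsilon^{-(1-\omega)/2-o(1)}\ \text{ on }F\setminus K. \tag{11}$$
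The first bound and (6) give the lower bound in part 2.

*Proof of 3.* It suffices to exclude, for every disc $D$ and every $\delta>0$, a subsequence along which
$$|H_{\rm raw}-H|\le\epsilon^{\omega+\delta}\quad\text{on }D. \tag{12}$$
Indeed, applying this to small subdiscs near a minimum point of $\omega$ gives the lower bound, and part 1 gives the upper bound.

Suppose that (12) holds, and pass to that subsequence. The set $X=\Omega\setminus E$ is connected. On $X\times X$ define
$$\psi(z,z')=\frac1t\log\Big|\sum_ig_i(z)\overline{u_i(z')}\Big|-1+\frac{\omega(z)-\omega(z')}2.$$
This is plurisubharmonic in $(z,\overline{z'})$, and $\psi\le o(1)$ locally uniformly by (11). By (6), the sum equals $R^{-2}(H-H_{\rm raw})$ on the diagonal. So part 2 and (12) give $\psi(s,s)\le-\delta+o(1)$ for $s\in D$.

Let $s_0$ be the center of $D$, and use the complex coordinates $(a,b)$ given by
$$z=s_0+a+\mathrm ib,\qquad \overline{z'}=\overline{s_0}+a-\mathrm ib.$$
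The diagonal corresponds to real $a$ and $b$. Apply the two-constants theorem in half-discs, first in $a$ for real $b$, and then in $b$. It gives $\psi\le-\delta'+o(1)$ in a fixed neighborhood of $(s_0,s_0)$, for some $\delta'>0$. Since $\psi^*\le0$, the maximum principle implies $\psi^*<0$ throughout $X\times X$.

Choose a neighborhood $U$ of a point on a cut, as in (S). Define $\psi_+$ on $U\times X$ by the same formula, with $H^+(z)$ and $\hat\omega(z)$ replacing $H(z)$ and $\omega(z)$. On $U^-$ we have $u_iH^+-\tilde n_i=g_i+(H^+-H^-)u_i$. Hence (11), with continuity on the arc, gives $\psi_+^*\le0$. Since $\psi_+=\psi$ on $U^+\times X$, the maximum principle gives $\psi_+^*<0$ on $U\times X$.

Now take a finite $z\in U^-$. There $\hat\omega(z)=-\omega(z)$, so
$$\psi_+(z,z)=\frac1t\log\frac{|H^+(z)-H_{\rm raw}(z)|}{R(z)^2}-1-\omega(z).$$
By part 1, $H_{\rm raw}(z)\to H^-(z)\ne H^+(z)$. By part 2, the right side therefore tends to $0$. This contradicts $\psi_+^*(z,z)<0$. ∎

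### 4.4 Recovering the poles from the residual

The rectangular pencil has no finite eigenvalues, and the residual takes over their role. Below, a *pole* means a finite isolated point of $K$ at which $H$ has a pole. The function $\omega$ extends harmonically to such a point, with a positive value.

**Theorem 4.4.** *Under the assumptions and on the events of Theorem 4.3, put $\hat\epsilon=\sigma_{\min}([\widetilde{\mathbb L},\widetilde{\mathbb V}])$.*

1. *We have $\hat\epsilon=\epsilon^{1+o(1)}$. Hence the computable quantity $R(s)^2/\hat\epsilon$ equals $\epsilon^{\omega(s)+o(1)}$, locally uniformly in $\mathbb C\setminus(E\cup\Sigma)$.*
2. *The set $\{s:R(s)^2\ge\hat\epsilon\}$ eventually contains any given pole. It is eventually disjoint from any given compact subset of $\Omega\cap\mathbb C$.*
3. *Let $\pi_0$ be a pole of order $m$, interior to a closed disc $D$ with $D\cap(K\cup E)=\{\pi_0\}$. Every maximizer $\hat\pi$ of $R$ on $D$ satisfies*
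$$|\hat\pi-\pi_0|\le\epsilon^{\omega(\pi_0)/m-o(1)}.$$

*Proof.* The lower bound for $\hat\epsilon$ follows from (4). For fixed $s\notin E$, (6) gives $\hat\epsilon\le O(\sqrt N)R(s)$. Taking $s$ arbitrarily close to $E$ in (10) proves part 1.

For an admissible sequence, $\log|(z-\pi_0)^mg(z)|+t\omega(z)/2$ is subharmonic in $D$. The bound (7) on $\partial D$ therefore implies
$$|(z-\pi_0)^mg(z)|\le\epsilon^{(1+\omega(z))/2-o(1)}\quad\text{on }D. \tag{13}$$
At $z=\pi_0$ the left side is $|\gamma u(\pi_0)|$, where $\gamma\ne0$ is the leading Laurent coefficient of $H$. Applying this to $(\epsilon u_i,\epsilon n_i)$ and using (6), we obtain
$$R(\pi_0)\ge\epsilon^{(1-\omega(\pi_0))/2+o(1)}. \tag{14}$$
Part 2 follows from (10), (14) and part 1.

Using (13) in place of (7) in the proof of Theorem 4.2 gives
$$R(s)\le|s-\pi_0|^{-m}\epsilon^{(1+\omega(s))/2-o(1)}\quad\text{uniformly on }D\setminus\{\pi_0\}.$$
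Since $R(\hat\pi)\ge R(\pi_0)$, it follows that
$$|\hat\pi-\pi_0|^m\le\epsilon^{(\omega(\hat\pi)+\omega(\pi_0))/2-o(1)}.$$
Thus $\hat\pi\to\pi_0$, so $\omega(\hat\pi)\to\omega(\pi_0)$, and part 3 follows. ∎

### 4.5 The case of square pencils

The ordinary Loewner interpolant satisfies the same error bound at each fixed point, on an event that depends on the point.

**Corollary 4.5.** *Assume (S), (A) and (B), with $N=2k$ points in the order $\lambda_1,\mu_1,\dots,\lambda_k,\mu_k$. Fix a finite $s\in\Omega\setminus E$. With probability tending to one,*
$$|\widetilde{\mathbb W}\,\widetilde{\mathbb P}(s)^{-1}\widetilde{\mathbb V}-H(s)|\le\epsilon^{\omega(s)-o(1)}.$$

*Proof.* Let $F_z=(z-s)f_z$, where $f_z$ is the measured value, and condition on $F_{\lambda_1}$. The map $\zeta(z)=1/(z-\lambda_1)$ sends the other samples to alternating points on a segment of length $1/\Delta$. Let $\mathbb L',\mathbb V'$ be formed from these points and the values $F_z-F_{\lambda_1}$. Then
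$$\widetilde{\mathbb P}(s)=\operatorname{diag}\big(\zeta(\mu_i)\big)\,[\mathbb V',\mathbb L']\,\operatorname{diag}\big(1,-\zeta(\lambda_2),\dots,-\zeta(\lambda_k)\big).$$
Apply the first bound in (4), with noise level $\epsilon\operatorname{dist}(s,E)$ and $\delta=1/N$. Since $|\zeta|\ge1/\ell$ at the samples, we get $\sigma_{\min}(\widetilde{\mathbb P}(s))\ge\tau$ for some $\tau=\epsilon^{1+o(1)}$, with probability at least $1-1/N$. All errors are at most $N\epsilon$ with probability tending to one, so Theorem 4.2 applies. ∎

## 5 Examples

The following examples are worked out analytically. In each, the data satisfy the hypotheses of Theorem 4.3, and the conclusions hold on its events.

### 5.1 A branch cut together with two poles

Let $0<a<b$, let $E=[a,b]$, and let
$$H(s)=\log\frac{s+b}{s+a}+\frac1{s^2+1}.$$
Assumption (S) holds with $K=[-b,-a]\cup\{\pm\mathrm i\}$, by symmetry in the real axis. Reflection in the imaginary axis gives $\omega(-\bar s)=1-\omega(s)$, so $\omega=1/2$ on that axis.

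The raw model therefore recovers the frequency response from real samples with error at most $\epsilon^{1/2-o(1)}$, locally uniformly away from $\pm\mathrm i$. It locates these poles to the same accuracy. Up to $\epsilon^{o(1)}$, the residual is $\epsilon^{3/4}$ at the other points of the imaginary axis, $\epsilon^{1/2}$ inside the cut, and at least $\epsilon^{1/4}$ at the poles.

### 5.2 Diffusion and delay

Let $E=\mathrm i[-a,a]$ and $H(s)=e^{-\sqrt{s+1}}$. Assumption (S) holds with $K=(-\infty,-1]\cup\{\infty\}$. The set $\Sigma$ consists of $\infty$ and the points $-1-j^2\pi^2$, $j\ge0$. The raw model converges locally uniformly in the whole slit plane.

For $H(s)=1/(s+1+e^{-s})$ on the same segment, $K$ is countable and $\omega\equiv1$. The error is at most $\epsilon^{1-o(1)}$ on compact sets free of poles, and each of the infinitely many poles is eventually detected.

## 6 Conclusion

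For alternating scalar samples on a segment, one extra left point allows independent noise to regularize the Loewner pencil in the whole plane. Under (S), (A) and (B), the unprocessed model (1) then converges locally uniformly in the extremal domain, with exponent given by harmonic measure. Its residual estimates the error and locates simple and multiple poles from redundant data.

Several questions remain open. The convergence results determine exponents as $\epsilon\to0$ and do not quantify the factors $\epsilon^{o(1)}$. Data completed by complex conjugation have dependent errors, so they are covered only by Theorem 4.2. The proof of Theorem 3.1 uses a symmetry of the scalar problem, and tangential MIMO data will need a different argument.
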